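\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Xg}{\mathsf X}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Nor}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
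\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Distribution-Free Complexity of Shallow Neural Learning on Infinite-Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many features, and how many statistical queries, are needed to learn
shallow neural models when the only assumption on the input law is a coordinate
envelope $|x_j|\le j^{-s}$. For $s\ge1$, the Kolmogorov $n$-width of the weighted
variation ball in $L^2(\mu)$, maximized over all laws $\mu$, is $(\log n)^{-s-3/4}$ up
to powers of $\log\log n$. If the features must be chosen before the law, the exact
exponent is $s+1/2$. The distribution-free statistical-query complexity of learning to
$L^2$ error $\eps$ is $\exp(\eps^{-4/(4s+3)+o(1)})$, which is $\exp(\eps^{-4/7+o(1)})$
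for the canonical quasi-Polish envelope. The main tool is a dimension-free
anti-concentration inequality for the inner product of an input and an independent
weight vector, valid after a small amount of information about each has been revealed.
The sharp exponent also bounds the running time once a label-free pool of neurons has
been precomputed. Without precomputation, an explicit algorithm attains the exponent
$2/(2s+1)$.
\end{abstract}

\section{Introduction}

A curve, a field or a probability measure is usually presented to a learning algorithm
as a sequence of coordinates of decreasing size. The distribution of these coordinates
is rarely known. They may be strongly dependent, discrete, or concentrated near a set of
complicated geometry. A theory of learning from such data should therefore give costs
that depend on the decay of the coordinates and on the target accuracy, and on nothing
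else.

Bern\'a, Falc\'o and Mond\'ejar \cite{bfm} recently obtained a guarantee of this kind for
the sample size. For a weighted variation class of shallow networks, they show that a
greedy estimator has squared error of order $(\text{sample size})^{-1/2}$, up to
logarithmic factors, under every input law and at every sufficiently fine resolution.
Their motivating example is the envelope $|x_j|\le1/j$ from Galimberti's quasi-Polish
construction \cite{galimberti}. As in the convex neural networks of Bach \cite{bach},
each greedy step calls an oracle for a nonconvex search over neurons. They name the cost
of this search as the main open issue, and in their experiments they replace it by a
finite pool of candidates.

This leaves two questions. How large must a pool be if its span is to approximate the
whole class? And how expensive is the learning problem itself, whether or not the
learner is greedy? The first is a question about Kolmogorov widths. We study the second
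in the statistical-query model \cite{kearns}, in which a learner sees the data through
approximate expectations, such as residual correlations, Gram matrices and gradients.

The purpose of this paper is to answer both questions with exact exponents. Under the
envelope $|x_j|\le j^{-s}$ with $s\ge1$, the worst case over all input laws of either
cost, at $L^2$ accuracy $\eps$, is
\[
\exp\bigl(\eps^{-1/(s+3/4)+o(1)}\bigr).
\]
Features that do not depend on the law cost $\exp(\eps^{-1/(s+1/2)+o(1)})$. For $s=1$ the
two exponents are $4/7$ and $2/3$. The first lower bound already holds for independent
signs, so dependence between the coordinates cannot worsen the exponent.

The exponents can be read as follows. With about $e^k$ features one can resolve the first
$k$ coordinates, which leaves an uncertainty $k^{1/2-s}$ in the argument of a neuron.
Polynomials of degree $k$ gain a further factor $k^{-1}$. The remaining error is located
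near the kink of the activation. For a weight vector spread over $k$ independent signs,
that region has probability $k^{-1/2}$, which gives a last factor $k^{-1/4}$ in $L^2$.
The difficulty is to obtain this last factor for an arbitrary law, which may put much of
its mass on the kinks of many neurons.

To do so, we draw the neuron at random from an arbitrary prior and treat the input and
the weight symmetrically. We split both laws into pieces and change coordinates on each
pair of pieces, guided by a potential that pays for all the information revealed. When
the process stops, either the argument of the neuron is already known accurately, or it
is anti-concentrated.

The dimension-free bound previously available for arbitrary laws is $\exp(O(1/\eps))$. It
is due to Goel, Kanade, Klivans and Thaler \cite{gkkt}, who use the polynomial kernel
method of \cite{sss} on the whole Hilbert ball. Widths of shallow neural classes have been
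studied in fixed dimension under Lebesgue measure \cite{barron,siegelxu}, and
statistical-query lower bounds are known under Gaussian inputs \cite{dkkz}. Recent work
goes beyond law-independent polynomial features for Boolean classes: see \cite{dkr} for
disjunctions, \cite{aps} for functions of halfspaces, and \cite{barzilai} for a separation
between learned and fixed features. To our knowledge, matching distribution-free exponents
for the class studied here were not known.

Several ideas in the proof have clear antecedents. Low-entropy decompositions into
concentrated or weakly correlated measures are due to Austin \cite{austin} and Eldan
\cite{eldan}, and we use the convex-envelope view of data processing from \cite{agkn}.
Balancing two families of vectors by a linear map is in the spirit of Forster
\cite{forster}. Iterating a Poincar\'e inequality to obtain higher-order Gaussian
approximation follows Fathi \cite{fathi}. Inner products of independent vectors are
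studied in \cite{jlv} for log-concave laws and in \cite{ry} for large subsets of the
discrete cube. The lower bound uses a dual polynomial of the type in \cite{spalek} and
the orthogonality argument of \cite{bfjkmr}. The query algorithm uses multiplicative
weights as in \cite{feldman}.

The contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We prove a dimension-free anti-concentration inequality for inner products, under
a transport hypothesis that every finitely supported law satisfies after a low-entropy
decomposition (Lemma~\ref{lem:decomp} and Proposition~\ref{prop:anti}).
\item We find the exact logarithmic exponent of the worst-case Kolmogorov width, both for
features adapted to the law and for fixed features (Theorem~\ref{thm:width}).
\item We show that a greedily selected pool of neurons attains the adapted exponent
(Corollary~\ref{cor:pool}).
\item We prove matching bounds on the statistical-query complexity when the input law is
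arbitrary and unknown (Theorem~\ref{thm:sq}).
\item We give running-time bounds that are independent of the input resolution
(Proposition~\ref{prop:time}).
\end{enumerate}

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:atoms} collects
elementary reductions. Sections~\ref{sec:decomp} and~\ref{sec:anti} contain the
probabilistic tools, which Section~\ref{sec:adapted} turns into an approximation theorem.
Widths and learning guarantees follow in Sections~\ref{sec:width} and~\ref{sec:learning}.

\section{Distribution-free setting}\label{sec:setting}

\begin{assumption}[Coordinate envelope]
Fix $s>1/2$. Inputs belong to the Hilbert cube
\[
\X:=\{x\in\ell^2:\ |x_j|\le j^{-s}\text{ for all }j\ge1\},
\]
and their law $\mu$ is an arbitrary Borel probability measure on $\X$.
\end{assumption}

An abstract input space with measurable coordinates $|h_j|\le j^{-s}$, as in \cite{bfm},
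reduces to this case by push-forward. The quasi-Polish envelope is $s=1$. The letters $C$
and $c$ denote positive constants that depend at most on $s$, and $P_N$ is the projection
onto the first $N$ coordinates.

We use the activation $\rho(t)=t_+/(1+t_+)$ and the normalized atoms of \cite{bfm},
\[
\psi_\theta(x):=\frac{\rho(\ip wx+b)}{1+\norm\theta},
\qquad \theta=(w,b)\in\ell^2\oplus\R .
\]
The unit ball of the weighted variation class is
\[
\B:=\Bigl\{\int\psi_\theta\,d\lambda(\theta):\ |\lambda|(\ell^2\oplus\R)\le1\Bigr\}.
\]

\begin{definition}[Adapted and fixed widths]
With $U$ ranging over spaces of bounded Borel functions on $\X$ of dimension at most $n$,
set
\[
d_n^{\rm ad}:=\sup_\mu\,\inf_U\,\sup_{f\in\B}\dist_{L^2(\mu)}(f,U),
\qquad
d_n^{\rm fix}:=\inf_U\,\sup_\mu\,\sup_{f\in\B}\dist_{L^2(\mu)}(f,U).
\]
\end{definition}

\begin{definition}[Statistical queries]
Let $(X,Y)$ take values in $\X\times[-1,1]$, with $X\sim\mu$ and
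$f_\star(x)=\E[Y\mid X=x]$. A query of tolerance $\tau$ is a Borel function $\phi$ with
$|\phi|\le1$, answered by any number within $\tau$ of $\E\phi(X,Y)$. Let
$\mathrm{SQ}(\eps)$ be the least $M$ such that some randomized algorithm, making at most
$M$ adaptive queries of tolerance $1/M$, returns with probability at least $1/2$ a
function within $\eps$ of $f_\star$ in $L^2(\mu)$, for every law of $(X,Y)$ with
$f_\star\in\B$. The algorithm is not given $\mu$.
\end{definition}

The upper bounds hold for every $s>1/2$, with the exponent
\begin{equation}
\beta:=\begin{cases}s+3/4,&s\ge1,\\ (6s+1)/4,&1/2<s<1,\end{cases}
\qquad\text{and we write}\qquad \eps_k:=k^{-\beta}.
\label{eq:beta}
\end{equation}
In both cases $\beta>s+1/2$.

\section{Normalized atoms and local polynomial approximation}\label{sec:atoms}

The first two lemmas compare $\B$ with rectified linear units.

\begin{lemma}[Finite ReLU dictionary]\label{lem:finite}
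For $0<\eps\le1/2$ there are an integer $N$, a finite set $\Xg\subset\X\cap\R^N$, a Borel
map $\pi:\X\to\Xg$ and a finite subset $\Theta$ of the unit ball of $\R^{N+1}$, with
$N,\log|\Xg|,\log|\Theta|\le\eps^{-C}$, for which the following holds. Every $f\in\B$
admits coefficients with $\sum_{\theta\in\Theta}|a_\theta|\le C$ and
\[
\Bigl|f(x)-\sum_{\theta\in\Theta}a_\theta\ip\theta{(x',1)}_+\Bigr|\le C\eps,
\qquad x\in\X,\quad x'\in\{P_Nx,\pi x\}.
\]
\end{lemma}

\begin{proof}
Let $R=\sup_\X\norm x$. An atom can be written as $\psi_\theta(x)=g(\ip ex)$ with
$\norm e=1$ and $g(t)=\rho(\norm wt+b)/(1+\norm\theta)$. Here $|g|\le1$, $|g'|\le1$, and
$g'$ has total variation at most $2$. For $|t|\le R$,
\[
g(t)=g(-R)+g'(-R^+)(t+R)_++\int_{(-R,R)}(t-a)_+\,dg'(a).
\]
Hence every atom, and so every $f\in\B$, lies in $C$ times the uniformly closed absolutely
convex hull of the functions $\ip\theta{(x,1)}_+$ with $\norm\theta\le1$. Choose
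$N\le\eps^{-C}$ with $\norm{x-P_Nx}\le\eps$ on $\X$. Let $\pi$ round the coordinates of
$P_Nx$ toward zero to multiples of $\eps/\sqrt N$, and let $\Theta$ be an $\eps$-net of the
unit ball with at most $(3/\eps)^{N+1}$ points. The claim follows because $t\mapsto t_+$ is
$1$-Lipschitz.
\end{proof}

\begin{lemma}[Piecewise linear ridge functions]\label{lem:ridge}
Let $\varphi$ be continuous, piecewise linear and supported in $[-1,1]$, and let $V$ be the
total variation of $\varphi'$. If $\norm w\le1$ and $|\ip wx|\le1$ on $\X$, then
$\varphi(\ip w\cdot)\in27V\B$.
\end{lemma}

\begin{proof}
As distributions, $\rho''=\delta_0-\kappa$ with $\kappa(t)=2(1+t)^{-3}\mathbf 1_{t>0}$. The
restriction $\kappa_2$ of $\kappa$ to $[0,2]$ has integral $8/9$. Let $\lambda$ be the
restriction to $[-1,1]$ of $\sum_{j\ge0}\kappa_2^{*j}*\varphi''$. Its total mass is at most
$9V$, and $(\rho*\lambda)''=\varphi''$ on $(-\infty,1)$. Both $\rho*\lambda$ and $\varphi$
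vanish to the left of $-1$, so they agree on $(-\infty,1]$. Finally
$1+\norm{(w,-a)}\le3$ for $|a|\le1$.
\end{proof}

The next lemma localizes the error of polynomial approximation at the kink. The polynomial
majorant $q$ will let us transfer an error bound from one input law to another.

\begin{lemma}[Local polynomial approximation]\label{lem:poly}
Let $k\ge1$, $\delta>0$, and let $I$ be an interval of length at most $130k\delta$. There
are polynomials $p,q$ of degree at most $Ck$ such that
\[
(t_+-p(t))^2\le q(t)\le C\delta^2\Bigl(\frac1{1+(t/\delta)^2}+e^{-k}\Bigr),
\qquad t\in I .
\]
\end{lemma}

\begin{proof}
By homogeneity take $\delta=1$. Let $K$ be a real even Schwartz function with integral one
whose Fourier transform is supported in $[-1,1]$, and put $\varphi=(\cdot)_+*K$. Since
$\varphi(t)-\varphi(-t)=t$, the function $\varphi(t)-t_+$ is even. It decays rapidly as
$t\to-\infty$, so $(\varphi(t)-t_+)^2\le C/(1+t^2)$. Put also
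\[
\chi(t)=\frac{\sin^2(t/2)}{t^2}+\frac{\sin^2((t-\pi)/2)}{(t-\pi)^2},
\qquad\text{so that}\qquad \frac c{1+t^2}\le\chi(t)\le\frac C{1+t^2}.
\]
Both $\varphi''=K$ and $\chi$ have integrable Fourier transforms supported in $[-1,1]$, so
all their derivatives are bounded by one constant. The Taylor polynomials $p$ of $\varphi$
and $p_1$ of $\chi$, of degree $r-1$ at the midpoint of $I$, therefore have errors at most
$C(65k)^r/r!$ on $I$. This is at most $e^{-k}$ for a suitable $r\le Ck$. Take
$q=C(p_1+2e^{-k})$.
\end{proof}

\section{Low-entropy decompositions and transport}\label{sec:decomp}

In this section and the next, vectors lie in a Euclidean space of arbitrary finite
dimension, and all constants are absolute. The letters $G,G'$ denote standard Gaussian
vectors independent of everything else, and $\gamma$ is their law. A probability measure
$P$ satisfies $\mathrm T_2(a)$ if
\[
W_2^2(Q,P)\le a\,\KL QP\qquad\text{for every probability measure }Q,
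\]
where $W_2$ is the quadratic Wasserstein distance. We use the following standard facts;
see the survey \cite{gozlanleonard}.
\begin{enumerate}[label=(T\arabic*)]
\item Translates of $\gamma$ satisfy $\mathrm T_2(2)$. If $0\prec\Lambda\preceq aI$, then
Talagrand's inequality and the Gaussian logarithmic Sobolev inequality give
$W_2^2(P,\Nor(0,\Lambda))\le a^2\int\norm{\nabla\log\frac{dP}{d\Nor(0,\Lambda)}}^2dP$.
\item The property $\mathrm T_2(a)$ is preserved by products and by $1$-Lipschitz images.
\item $\mathrm T_2(a)$ implies the Poincar\'e inequality
$\Var_Pf\le\frac a2\int\norm{\nabla f}^2dP$.
\end{enumerate}

\begin{definition}[Concentrated vectors]
A finitely supported random vector $y$ is \emph{concentrated} if the law of $y+G$ satisfies
$\mathrm T_2(24)$. For any finitely supported $y$ define
\[
\F(y):=2I(y;y+G)+\tr\Cov(y),
\]
where $I(\cdot\,;\cdot)$ is mutual information in nats. We use the same terms for the law
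of $y$.
\end{definition}

By (T3), a concentrated vector has $\Cov(y)\preceq12I$.

\begin{lemma}[Linear changes of variable]\label{lem:scaling}
If $\Sigma=\Cov(y)$ and $0\preceq T_1\preceq T_2$, then
\[
\tr((T_2-T_1)\Sigma)\le\F(T_2^{1/2}y)-\F(T_1^{1/2}y)\le2\tr((T_2-T_1)\Sigma).
\]
In particular $\tr\Sigma\le\F(y)\le2\tr\Sigma$.
\end{lemma}

\begin{proof}
The quantity $I(y;My+G)$ depends on a rectangular matrix $M$ only through $M^{\sf T}M$.
Thus $T_2^{1/2}y+G$ carries the same information about $y$ as the pair
$Y_1=T_1^{1/2}y+G$, $Y_2=(T_2-T_1)^{1/2}y+G'$. These are independent given $y$, so
\[
0\le I(y;Y_1,Y_2)-I(y;Y_1)\le I(y;Y_2)\le\tfrac12\tr((T_2-T_1)\Sigma).
\]
The last step is the Gaussian maximum-entropy bound.
\end{proof}

\begin{lemma}[Decomposition into concentrated pieces]\label{lem:decomp}
Every finitely supported law $\mu$ is a finite mixture $\sum_i\alpha_i\mu_i$ of
concentrated laws with
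\begin{equation}
\sum_i\alpha_i\bigl(\KL{\mu_i}\mu+\F(\mu_i)\bigr)\le\F(\mu).
\label{eq:decomp}
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi(\mu')=\KL{\mu'}\mu+\F(\mu')$ is continuous on the simplex of laws
carried by the support of $\mu$. The convex hull of its graph is compact. Hence some
finite mixture representing $\mu$, with all $\alpha_i>0$, minimizes
$\sum_i\alpha_i\Psi(\mu_i)$. Comparison with the trivial mixture gives \eqref{eq:decomp}.

\paragraph{Entropy contraction.}
Fix $i$ and $\mu'\ll\mu_i$, and put $P=\mu_i*\gamma$. For small $\alpha>0$ write
$\mu_i=\alpha\mu'+(1-\alpha)\mu''$. Splitting $\mu_i$ in this way has three effects. It
raises the average of $\KL\cdot\mu$ by
$\alpha\KL{\mu'}{\mu_i}+(1-\alpha)\KL{\mu''}{\mu_i}$. It lowers the average mutual
information by $\alpha\KL{\mu'*\gamma}P+(1-\alpha)\KL{\mu''*\gamma}P$. It does not raise
the average trace of the covariance. By minimality,
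\[
2\alpha\KL{\mu'*\gamma}P\le\alpha\KL{\mu'}{\mu_i}+\KL{\mu''}{\mu_i}.
\]
The last term is $O(\alpha^2)$, so
\begin{equation}
\KL{\mu'*\gamma}P\le\tfrac12\KL{\mu'}{\mu_i}.
\label{eq:sdpi}
\end{equation}

\paragraph{Transport.}
Let $Q_0$ satisfy $\kappa:=\KL{Q_0}P<\infty$. Reweight the joint law of $(y,y+G)$, where
$y\sim\mu_i$, by $(dQ_0/dP)(y+G)$. Let $\mu'$ be the new first marginal and $Q^y$ the new
conditional law of the second component. The second marginal is $Q_0$, and the chain rule
gives
\[
\kappa=\KL{\mu'}{\mu_i}+\int\KL{Q^y}{\Nor(y,I)}\,d\mu'(y).
\]
Put $Q_1=\mu'*\gamma$. Applying (T1) for each $y$ gives $W_2^2(Q_0,Q_1)\le2\kappa$, and
\eqref{eq:sdpi} gives $\KL{Q_1}P\le\kappa/2$. Iterating produces laws $Q_j$ that converge to
$P$ in total variation. Since $W_2$ is lower semicontinuous,
\[
W_2(Q_0,P)\le\sqrt{2\kappa}\sum_{j\ge0}2^{-j/2}\le\sqrt{24\kappa}.\qedhere
\]
\end{proof}

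\section{Anti-concentration without an explicit dimension factor}\label{sec:anti}

We first show that a symmetric concentrated vector is close to Gaussian once enough noise
has been added. The fourth power in the next lemma is what makes the final result sharp
down to $s=1$.

\begin{lemma}[Fourth-order Gaussian approximation]\label{lem:fourth}
Let $u$ be symmetric and concentrated, with covariance $\Sigma$. For $0<t\le1/2$, the law
$P_t$ of $\sqrt t\,u+G$ satisfies
\[
W_2^2\bigl(P_t,\Nor(0,I+t\Sigma)\bigr)\le Ct^4\tr\Sigma .
\]
\end{lemma}

\begin{proof}
Put $V=u+G$ and $g=\sqrt t\,V+\sqrt{1-t}\,G'$, so that $g-\sqrt t\,u$ is standard Gaussian
and independent of $u$. Let $\Lambda=I+t\Sigma$, and let
\[
h(g):=\E[u\mid g]-\sqrt t\,\Sigma\Lambda^{-1}g
\]
be the nonlinear part of the posterior mean. The function $h$ is odd and smooth, and its
derivatives are bounded because $u$ has finite support. We have $\E[h(g)g^{\sf T}]=0$, and
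consequently $\E\norm{h(g)}^2=\E\ip{h(g)}u$. Differentiating the density of $P_t$ gives
\begin{equation}
\nabla\log P_t(g)=\sqrt t\,\E[u\mid g]-g=\sqrt t\,h(g)-\Lambda^{-1}g.
\label{eq:score}
\end{equation}
Integration by parts then yields $\E\nabla h=-\sqrt t\,\E[hh^{\sf T}]$.

Define $F(V)=\E[h(g)\mid V]$ and $M=\E\nabla F=-t\,\E[hh^{\sf T}]\preceq0$. The function
$F_1(V)=F(V)-MV$ is odd, so $F_1$, $\nabla F_1$ and $\nabla^2F_1$ all have mean zero. Three
componentwise applications of (T3) give
\[
\E\norm{F_1}^2\le12^3\,\E\norm{\nabla^3F}_{\rm HS}^2
\le12^3\cdot3!\,\Bigl(\frac t{1-t}\Bigr)^3\E\norm h^2 .
\]
The second inequality comes from the Hermite identity
$\sum_j\norm{\E\nabla^j\phi(G')}_{\rm HS}^2/j!=\E\norm{\phi(G')}^2$, applied for fixed $V$
to $\phi(\cdot)=h(\sqrt t\,V+\sqrt{1-t}\,\cdot)$. Since $g$ and $u$ are independent given
$V$,
\[
\E\norm h^2=\E\ip{F(V)}u=\tr(M\Sigma)+\E\ip{F_1(V)}u
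\le C\bigl(t^3\,\E\norm h^2\,\tr\Sigma\bigr)^{1/2}.
\]
Thus $\E\norm h^2\le Ct^3\tr\Sigma$. By \eqref{eq:score}, the integral in (T1) equals
$t\,\E\norm h^2$. Since $\Lambda\preceq7I$, the lemma follows.
\end{proof}

The transport inequality upgrades this estimate to an $L^2$ comparison of densities.

\begin{lemma}[Gaussian comparison in $L^2$]\label{lem:chi}
Let $u$ and $\Sigma$ be as in Lemma~\ref{lem:fourth}, and let $r\ge50$. For every
complex-valued Borel function $f$,
\begin{equation}
\E|f(u+\sqrt r\,G)|\le\exp(Cr^{-4}\tr\Sigma)\,\norm f_{L^2(\Nor(0,rI+\Sigma))}.
\label{eq:chi1}
\end{equation}
If $u^*$ is an independent copy of $u$, then
\begin{equation}
\E\exp(\ip u{u^*}/r)\le\exp\bigl(Cr^{-4}\tr\Sigma+Cr^{-2}\tr\Sigma^2\bigr).
\label{eq:chi2}
\end{equation}
\end{lemma}

\begin{proof}
Let $t=25/r$. The law $P_t$ of $\sqrt t(u+G)+\sqrt{1-t}\,G'$ satisfies $\mathrm T_2(24)$ by
(T1) and (T2). For $f$ bounded between two positive constants, put
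$Hf(a)=\E f(a+\sqrt{24}\,G)$. The Cauchy--Schwarz inequality gives the Gaussian case of
Wang's Harnack inequality \cite{wang},
\[
\log Hf(a)\le\tfrac12\log H(f^2)(a')+\tfrac1{48}\norm{a-a'}^2 .
\]
Let $Q$ be the law proportional to $Hf\cdot P_t$, and let $\Gamma$ be any Gaussian law.
Integrate the last display over an optimal coupling of $Q$ and $\Gamma$, and use Jensen's
inequality:
\[
\begin{aligned}
\log\int Hf\,dP_t
&=\int\log Hf\,dQ-\KL Q{P_t}\\
&\le\tfrac12\log\int H(f^2)\,d\Gamma
+\tfrac1{24}\bigl(W_2^2(Q,P_t)+W_2^2(P_t,\Gamma)\bigr)-\KL Q{P_t}\\
&\le\tfrac12\log\int H(f^2)\,d\Gamma+\tfrac1{24}W_2^2(P_t,\Gamma).
\end{aligned}
\]
By approximation, this holds for all $f\ge0$. Convolving $P_t$ with $\Nor(0,24I)$ gives the
law of $\sqrt t\,(u+\sqrt r\,G)$. The choice $\Gamma=\Nor(0,I+t\Sigma)$ and
Lemma~\ref{lem:fourth} therefore prove \eqref{eq:chi1} after rescaling.

For $\Gamma=\gamma$, the triangle inequality gives
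$W_2^2(P_t,\gamma)\le Ct^4\tr\Sigma+t^2\tr\Sigma^2$. By duality, the same estimate then
bounds the $L^2$ norm of the density of $u+\sqrt r\,G$ with respect to $\Nor(0,rI)$. A
Gaussian integration shows that the square of this norm is $\E\exp(\ip u{u^*}/r)$, which
proves \eqref{eq:chi2}.
\end{proof}

For a real random variable $\zeta$, write
$\mathcal L(\zeta):=\sup_{a\in\R}\Prob(|\zeta-a|\le1)$. For a symmetric matrix $M$, let
$M_+$ be its positive part.

\begin{proposition}[Dimension-free anti-concentration]\label{prop:anti}
Let $y$ and $v$ be independent concentrated vectors with covariances $\Sigma$ and
$\Sigma'$. Suppose that $\tr\Sigma\le4k$, $\tr\Sigma'\le4k$ and
$\tr(\Sigma'-4\Sigma)_+\le2$, and put $\sigma^2=\tr(\Sigma\Sigma')$. Then
\begin{equation}
\boxed{\ \mathcal L(\ip yv)\le\frac{C\sqrt k}{\sigma^2}.\ }
\label{eq:anti}
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\sigma>0$. With independent copies $y^*$ and $v^*$, put
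$u=(y-y^*)/\sqrt2$ and $u'=(v-v^*)/\sqrt2$. These vectors are symmetric, have covariances
$\Sigma$ and $\Sigma'$, and are concentrated by (T2). Let $\Phi(t)=\E e^{it\ip u{u'}}$. Two
applications of the Cauchy--Schwarz inequality give
\begin{equation}
\bigl|\E e^{i\tau\ip yv}\bigr|^4\le\Phi(2\tau).
\label{eq:box}
\end{equation}

\paragraph{Comparison on the input side.}
Fix a small constant $b\le1/200$, let $0<t\le b/50$, and put $r=b/t$. The function
\[
f(z)=\E_{u'}\exp\bigl(it\ip z{u'}+\tfrac12t^2r\norm{u'}^2\bigr)
\]
satisfies $\E f(u+\sqrt r\,G)=\Phi(t)$. Let $u''$ be an independent copy of $u'$ and write
$S(a)=\ip a{\Sigma a}$. A Gaussian integration, followed by Cauchy--Schwarz, gives
\begin{equation}
\begin{aligned}
\norm f^2_{L^2(\Nor(0,rI+\Sigma))}
&=\E\exp\Bigl(t^2\ip{u'}{(rI+\Sigma)u''}-\tfrac12t^2S(u')-\tfrac12t^2S(u'')\Bigr)\\
&\le\bigl(\E e^{\ip{u'}{Mu''}}\bigr)^{1/2}\;\E e^{-t^2S(u')},
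\end{aligned}
\label{eq:twofactors}
\end{equation}
where $M=2t^2(rI+\Sigma)$ satisfies $0\preceq M\preceq4bt\,I$.

\paragraph{The two factors.}
With $m_j=\E(u')^{\otimes j}$ we have
\[
\E e^{\ip{u'}{Mu''}}=\sum_{j\ge0}\frac{\ip{m_j}{M^{\otimes j}m_j}}{j!}
\le\E e^{4bt\ip{u'}{u''}}.
\]
Moreover $\tr\Sigma'^2=4\sigma^2+\tr(\Sigma'(\Sigma'-4\Sigma))\le4\sigma^2+24$. Applying
\eqref{eq:chi2} to $u'$, with $1/(4bt)$ in place of $r$, we obtain
\begin{equation}
\log\E e^{\ip{u'}{Mu''}}\le Ckt^4+Cb^2t^2\sigma^2+C,
\label{eq:factor1}
\end{equation}
with $C$ independent of $b$.

For the second factor, let $\nu$ be the law of $u'$, let $\nu'$ be proportional to
$e^{-t^2S}\nu$, and put $\kappa=\KL{\nu'}\nu$. By data processing,
$W_2^2(\nu'*\gamma,\nu*\gamma)\le24\kappa$. Let $(V',V)$ be an optimal coupling of these two
laws. Convolution with $\gamma$ adds the same constant to both means of $S$, so convexity
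of $S$ gives
\[
\int S\,d\nu'-\sigma^2=\E S(V')-\E S(V)\ge2\,\E\ip{\Sigma V}{V'-V}\ge-C\sqrt{k\kappa}.
\]
Here we used $\E\norm{\Sigma V}^2=\tr(\Sigma^2(I+\Sigma'))\le Ck$. Therefore
\begin{equation}
\log\E e^{-t^2S(u')}=-t^2\int S\,d\nu'-\kappa\le-t^2\sigma^2+Ckt^4 .
\label{eq:factor2}
\end{equation}

\paragraph{Fourier inversion.}
Combine \eqref{eq:chi1} with \eqref{eq:twofactors}--\eqref{eq:factor2}, and fix $b$ small
enough. This gives
\[
|\Phi(t)|^2\le C\exp\bigl(-\tfrac12t^2\sigma^2+Ckt^4\bigr),\qquad0<t\le b/50 .
\]
Let $t_0=c\sigma/\sqrt k$ with $c$ small. Since $\sigma^2\le48k$, we have $t_0\le b/50$, and
$|\Phi(t)|^2\le Ce^{-t^2\sigma^2/4}$ on $[0,t_0]$. Esseen's inequality
\cite[Chapter~1]{petrov} states that
$\mathcal L(\zeta)\le CT^{-1}\int_0^T|\E e^{i\tau\zeta}|\,d\tau$ for $0<T\le1$. With
$T=t_0/2$ and \eqref{eq:box}, it gives $\mathcal L(\ip yv)\le C/(t_0\sigma)$, which is
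\eqref{eq:anti}.
\end{proof}

\section{Law-adapted piecewise polynomial approximation}\label{sec:adapted}

Fix an integer $k\ge20$, and take $N$, $\Xg$ and $\Theta$ from Lemma~\ref{lem:finite} with
$\eps=\eps_k$. We write $z=(x,1)$ for $x\in\Xg$.

\begin{definition}[Frames]
Let $x\in\Xg$ and $\theta\in\Theta$ be independent random vectors. A \emph{frame} is a pair
$(A,\delta)$, where $A$ is an invertible matrix and $\delta\ge\eps_k$. It defines
\[
y=Az,\qquad v=\delta^{-1}(A^{\sf T})^{-1}\theta,\qquad\text{so that}\qquad
\ip\theta z=\delta\ip yv .
\]
Its \emph{cost} is
\[
J:=\F(y)+\F(v)+k\log(\delta/\eps_k)\ge0 .
\]
A frame is \emph{balanced} if no other frame, for the same laws of $x$ and $\theta$, has
cost less than $J-1$.
\end{definition}

The next lemma is where the decay of the coordinates determines the exponent.

\begin{lemma}[Balanced frames]\label{lem:frame}
Suppose that the frame is balanced and that $y$ and $v$ are concentrated, with covariances
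$\Sigma$ and $\Sigma'$. Then
\[
\tr\Sigma+\tr\Sigma'\le4k,\qquad\delta\le C,\qquad
\delta^2\mathcal L(\ip yv)\le C\eps_k^2 .
\]
\end{lemma}

\begin{proof}
We compare with other frames by means of Lemma~\ref{lem:scaling}. Put
$a=\tr\Sigma+\tr\Sigma'$.

Replacing $(y,v,\delta)$ by $(y/\sqrt2,v/\sqrt2,2\delta)$ changes $J$ by at most
$-a/2+k\log2$. Hence $a\le4k$. If $\delta<2\eps_k$, the other two claims are immediate, so
assume $\delta\ge2\eps_k$. Then $(\sqrt2y,\sqrt2v,\delta/2)$ is admissible and changes $J$
by at most $2a-k\log2$. Hence $a\ge k/4$.

For $T\succ0$, the triple $(T^{1/2}y,T^{-1/2}v,\delta)$ is also admissible. First take
$T=I+\Pi$, where $\Pi$ projects onto the positive eigenspace of $\Sigma'-4\Sigma$. Then
$T^{-1}=I-\Pi/2$, and $J$ changes by at most $2\tr(\Pi\Sigma)-\frac12\tr(\Pi\Sigma')$. Hence
\[
\tr(\Sigma'-4\Sigma)_+\le2,
\]
and Proposition~\ref{prop:anti} applies.

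Next let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of
$\Sigma'^{1/2}\Sigma^{1/2}$. They satisfy $\sigma_1\le12$ and
$\sum_j\sigma_j^2=\sigma^2$. We have
\[
\inf_{T\succ0}\bigl(\tr(T\Sigma)+\tr(T^{-1}\Sigma')\bigr)\le2\sum_j\sigma_j .
\]
For positive definite covariances, take
$T=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$. The general case
follows by adding a small multiple of the identity to both. Since the frame is balanced,
$a\le4\sum_j\sigma_j+1$, and thus $\sum_j\sigma_j\ge k/20$.

Let $D$ be the least integer with $\sum_{j\le D}\sigma_j\ge k/40$. Then
\begin{equation}
D\ge\frac k{480},\qquad\sigma^2\ge\frac{k^2}{1600D},\qquad
\sum_{j\ge D}\sigma_j\ge\frac k{40}.
\label{eq:D}
\end{equation}
The matrices $\delta^2\Sigma\Sigma'$ and $\Cov(z)\Cov(\theta)$ are similar. So the numbers
$\delta\sigma_j$ are the singular values of $\Cov(\theta)^{1/2}\Cov(z)^{1/2}$. Inserting
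$P_{D-1}$ between the two factors gives a matrix of rank less than $D$, and the constant
coordinate of $z$ has no variance. Therefore
\[
\delta\sum_{j\ge D}\sigma_j
\le\norm{\Cov(\theta)^{1/2}}_{\rm HS}\,\norm{(I-P_{D-1})\Cov(z)^{1/2}}_{\rm HS}
\le\Bigl(\sum_{j\ge D}j^{-2s}\Bigr)^{1/2}\le CD^{1/2-s}.
\]
With \eqref{eq:D}, this gives $\delta\le CD^{1/2-s}/k\le C$. By \eqref{eq:anti} and
\eqref{eq:D},
\[
\delta^2\mathcal L(\ip yv)\le Ck^{-2}D^{1-2s}\min\{1,Dk^{-3/2}\}.
\]
If $s\ge1$, the right side is at most $Ck^{-7/2}D^{2-2s}\le Ck^{-2s-3/2}$. If $s<1$, it is
largest at $D=k^{3/2}$, where it equals $Ck^{-(6s+1)/2}$. In both cases the bound is
$C\eps_k^2$.
\end{proof}

To reach a balanced frame with concentrated pieces, we describe a conversation between two
parties, one holding $x$ and the other $\theta$. This is only a device for constructing a
partition into \emph{rectangles}, that is, product subsets of $\Xg\times\Theta$. We use the
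strong functional representation lemma of Li and El Gamal \cite{lielgamal}: if finitely
valued random variables $(\xi,i)$ have mutual information $\iota$ bits, then $i$ can be
realized as a function of $\xi$ and a seed $\omega$ independent of $\xi$, with
$H(i\mid\omega)\le\iota+\log_2(\iota+1)+4$. With a prefix code depending on the seed, $i$ can
thus be transmitted in at most $C(\iota+1)$ bits on average.

\begin{lemma}[Approximation on half of the mass]\label{lem:half}
Let $\mu\otimes\nu$ be a product probability measure whose support is a rectangle $R_0$.
There is a partition of $R_0$ into at most $\exp(Ck\log k)$ rectangles, and a subfamily
$\mathcal G$ of total measure at least $1/2$, with the following property. Each
$R\in\mathcal G$ carries polynomials $p_R,q_R$ of degree at most $Ck$ such that
\[
\bigl(\ip\theta z_+-p_R(\ip\theta z)\bigr)^2\le q_R(\ip\theta z)\le C\quad\text{on }R,
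\qquad
\sum_{R\in\mathcal G}\int_Rq_R(\ip\theta z)\,d\mu\,d\nu\le C\eps_k^2 .
\]
\end{lemma}

\begin{proof}
The state of the conversation consists of two laws $\mu',\nu'$ and a frame. Initially these
are $\mu,\nu$ and $(I,1)$, with cost $J_0\le Ck\log k$.

\paragraph{One round.}
Apply Lemma~\ref{lem:decomp} to the law of $y$. This gives a decomposition
$\mu'=\sum_i\alpha_i\mu_i$. The first party samples an index $i$ with probability
$\alpha_i\mu_i(x)/\mu'(x)$ and transmits it, and $\mu'$ is replaced by $\mu_i$. The second
party does the same for $v$ and $\nu'$. If the frame is now balanced, the rounds stop.
Otherwise it is replaced, by a fixed rule, with a frame that is cheaper by more than one,
and a new round begins.

Given the indices transmitted so far, $(x,\theta)$ has law $\mu'\otimes\nu'$. The mutual
information between $x$ and the next index of the first party is
$\sum_i\alpha_i\KL{\mu_i}{\mu'}$. By \eqref{eq:decomp}, this is at most the expected
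decrease of $J$, and the same holds for the second party. Since $J\ge0$, the expected total
information plus the expected number of frame changes is at most $J_0$. In particular the
rounds stop almost surely.

Attach an independent public seed to each of the countably many possible histories of
indices. Whether a history is reached depends only on $(x,\theta)$ and on earlier seeds, so
the representation lemma applies to each message. The rounds therefore use at most
$Ck\log k$ bits on average. At the end, the hypotheses of Lemma~\ref{lem:frame} hold.

\paragraph{Locating the argument.}
Let bars denote means in the final state. Then
\[
\ip\theta z=\delta\ip{y-\bar y}{v-\bar v}+\ip{\bar\theta}z+\ip{\theta-\bar\theta}{\bar z}.
\]
The last two terms are bounded, and each is known to one party. They are announced to
precision $\delta\ge\eps_k$, using $C\log k$ bits. The parties also announce whether
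$\norm{y-\bar y}^2\le64k$ and $\norm{v-\bar v}^2\le64k$. By Lemma~\ref{lem:frame} and
Markov's inequality, both hold with probability at least $15/16$. In that case the
transcript determines an interval of length $130k\delta$ containing $\ip\theta z$, and we
take $p,q$ from Lemma~\ref{lem:poly}. Since $\delta\le C$, we have $q\le C$ on this
interval.

Abort the conversation if it exceeds $L=Ck\log k$ bits, where $C$ is so large that this has
probability at most $1/16$. Call a run successful if it is not aborted and both norm tests
pass. The failure probability is at most $1/8$. By Lemmas~\ref{lem:poly}
and~\ref{lem:frame}, applied in the final state of the conversation without the cutoff,
\[
\E\bigl[q(\ip\theta z)\mathbf 1_{\rm success}\bigr]
\le C\,\E\bigl[\delta^2\bigl(\mathcal L(\ip yv)+e^{-k}\bigr)\bigr]\le C\eps_k^2 .
\]
Here $\mathcal L$ is computed under $\mu'\otimes\nu'$, and we used
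$\E(1+\zeta^2)^{-1}\le C\mathcal L(\zeta)$.

\paragraph{Fixing the seeds.}
By Markov's inequality, there is a choice of seeds for which the failure probability is at
most $1/2$ and the last bound holds with twice the constant. For this choice the
conversation is deterministic. It has at most $2^L$ transcripts, and the inputs producing a
given transcript form a rectangle, because each bit depends only on the earlier bits and on
the input of the speaker. Let $\mathcal G$ consist of the successful rectangles.
\end{proof}

\begin{theorem}[Law-adapted approximation]\label{thm:adapted}
For every law $\mu$ with full support on $\Xg$ there is a space $U$ of functions on $\Xg$,
of dimension at most $n_k:=\exp(Ck\log^2k)$, that contains, for every $\theta\in\Theta$,
functions $p_\theta$ and $q_\theta$ with
\begin{equation}
\boxed{\ \bigl(\ip\theta z_+-p_\theta\bigr)^2\le q_\theta\le C\ \text{ on }\Xg,
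\qquad\int q_\theta\,d\mu\le C\eps_k^2 .\ }
\label{eq:sandwich}
\end{equation}
\end{theorem}

\begin{proof}
Let $\nu$ be uniform on a nonempty set $\Theta'\subset\Theta$. Apply Lemma~\ref{lem:half} to
$\mu\otimes\nu$. Conditioned on any rectangle outside $\mathcal G$, the measure is again a
product, so the lemma can be applied there as well. Continue for
$r=\lceil\log_2\eps_k^{-2}\rceil$ generations. The mass left after $j$ generations is at most
$2^{-j}$. On the rectangles left at the end, take $p=0$ and $q=C$.

We obtain a partition of $\Xg\times\Theta'$ into at most $\exp(Ck\log^2k)$ rectangles, and
functions $p_\theta,q_\theta$ that satisfy the pointwise bounds in \eqref{eq:sandwich}, with
\[
\iint q_\theta\,d\mu\,d\nu\le C\eps_k^2\sum_{j\ge0}2^{-j}+C2^{-r}\le C\eps_k^2 .
\]
All these functions lie in the span of the products $\mathbf 1_S\cdot m$, where $S$ is the
first side of one of the rectangles and $m$ is a monomial of degree at most $Ck$ in $N$
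variables. There are at most $(N+1)^{Ck}\le\exp(Ck\log k)$ such monomials.

By Markov's inequality, \eqref{eq:sandwich} holds for at least half of $\Theta'$. Start with
$\Theta'=\Theta$, remove this half, and repeat. After at most $1+\log_2|\Theta|\le k^C$
repetitions nothing remains. Let $U$ be the sum of the resulting spaces.
\end{proof}

\section{Sharp widths and candidate dictionaries}\label{sec:width}

Let $\mu_s$ be the law of $(j^{-s}\xi_j)_{j\ge1}$, where the $\xi_j$ are independent uniform
signs.

\begin{lemma}[An orthogonal family]\label{lem:family}
For every even $m\ge16$ there are $2^m$ functions $f_S\in\B$ with the following property. At
points with $x_j=j^{-s}\xi_j$ for $j\le16m$, we have $f_S(x)=a_mF_S(\xi)$, where
$a_m=cm^{-s-1/2}$. The functions $F_S$ are pairwise orthogonal under the uniform law on
$\{\pm1\}^{16m}$, have a common distribution, and satisfy
\[
\norm{F_S}_\infty=1,\qquad\norm{F_S}_2^2\ge cm^{-1/2},\qquad
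\norm{F_S}_1\le C\norm{F_S}_2^2 .
\]
In particular $\norm{f_S}_{L^2(\mu_s)}\ge cm^{-s-3/4}$.
\end{lemma}

\begin{proof}
A word in $\{1,\ldots,16\}^m$ agrees in $m/2$ or more positions with at most
$2^m16^{m/2}=8^m$ words. A greedy choice of words therefore gives $2^m$ sets
$S\subset\{1,\ldots,16m\}$ of size $m$ whose pairwise intersections have size less than
$m/2$.

Choose an odd $\ell\in[m/8,m/4]$, let $T_\ell$ be the Chebyshev polynomial, and put
\[
g(t)=\Bigl(\frac{T_\ell(t/m)}{\ell t/m}\Bigr)^2 .
\]
This is a polynomial of degree less than $m/2$. Since $|T_\ell(\sin a)|=|\sin\ell a|$, we
have $g(0)=1$ and $0\le g(t)\le\min\{1,64/t^2\}$ for $|t|\le m$. With
$t_S=\sum_{j\in S}\xi_j$, define
\[
F_S(\xi)=g(t_S)\prod_{j\in S}\xi_j=(-1)^{(m-t_S)/2}g(t_S).
\]
The Walsh expansion of $F_S$ involves only subsets of $S$ of size greater than $m/2$, which
proves orthogonality. The norm bounds hold because $t_S$ takes its most likely value $0$
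with probability of order $m^{-1/2}$, and the sum of $g$ over the integers in $[-m,m]$ is
bounded.

Let $w_j=m^{-1/2}(j/(16m))^s$ for $j\in S$ and $w_j=0$ otherwise, and put
$\Delta=2m^{-1/2}(16m)^{-s}$. Then $\norm w\le1$ and $|\ip wx|\le\Delta m/2\le1/4$ on $\X$.
At the points in the statement, $\ip wx=\Delta t_S/2$. Let $\varphi$ be piecewise linear
with knots in $\Delta\mathbb Z$, equal to $\Delta(-1)^{(m-t)/2}g(t)$ at $\Delta t/2$ for even
$|t|\le m$, and zero at the other knots. It is supported in $[-1,1]$, and $\varphi'$ has
total variation at most $4\sum_tg(t)\le C$. By Lemma~\ref{lem:ridge},
$f_S=c\,\varphi(\ip w\cdot)$ belongs to $\B$.
\end{proof}

\begin{theorem}[Sharp distribution-free widths]\label{thm:width}
Let $n\ge16$. For $s\ge1$,
\begin{equation}
\boxed{\ c\,(\log n)^{-s-3/4}\le d_n^{\rm ad}\le
C\Bigl(\frac{(\log\log n)^2}{\log n}\Bigr)^{s+3/4}.\ }
\label{eq:width-ad}
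\end{equation}
The lower bound holds for the single law $\mu_s$. For $1/2<s<1$ the lower bound is
unchanged, and the upper bound holds with the exponent $\beta$ of \eqref{eq:beta}. For every
$s>1/2$,
\begin{equation}
c\,(\log n)^{-s-1/2}\le d_n^{\rm fix}\le C\Bigl(\frac{\log\log n}{\log n}\Bigr)^{s+1/2}.
\label{eq:width-fix}
\end{equation}
\end{theorem}

\begin{proof}
Both widths are at most one, so in the upper bounds we may assume that $n$ is large.

\paragraph{Adapted features.}
Given $\mu$, apply Theorem~\ref{thm:adapted} to the average of $\pi_\#\mu$ and the uniform
law on $\Xg$. By Lemma~\ref{lem:finite}, every $f\in\B$ is within $C\eps_k$ of
$\sum_\theta a_\theta\,p_\theta\circ\pi$ in $L^2(\mu)$. The choice
$k=\lfloor c\log n/(\log\log n)^2\rfloor$ proves the upper bound.

For the lower bound, take the least even $m\ge16$ with $2^m\ge2n$. Let $\Pi_U$ be the
orthogonal projection onto $U$ in $L^2(\mu_s)$. Orthogonality gives
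\begin{equation}
\sum_S\frac{\norm{\Pi_UF_S}_2^2}{\norm{F_S}_2^2}\le n .
\label{eq:trace}
\end{equation}
Hence $\dist(f_S,U)^2\ge\frac12\norm{f_S}_2^2\ge cm^{-2s-3/2}$ for some $S$.

\paragraph{Fixed features.}
Divide the range of each of the first $k$ coordinates into intervals of length at most
$k^{-s}$. This partitions $\X$ into at most $\exp(Ck\log k)$ cells of diameter at most
$Ck^{1/2-s}$. Apply Lemma~\ref{lem:finite} with $\eps=k^{-s-1/2}$ and $x'=P_Nx$. On each
cell, apply Lemma~\ref{lem:poly} to each ReLU with $\delta=Ck^{-s-1/2}$. It follows that the
space
\begin{equation}
U_k:=\operatorname{span}\{\mathbf 1_{\rm cell}\cdot m:\ m\text{ a monomial in }
x_1,\ldots,x_N\text{ of degree at most }Ck\}
\label{eq:Uk}
\end{equation}
has dimension at most $\exp(Ck\log k)$ and approximates $\B$ uniformly to within
$Ck^{-s-1/2}$. Take $k=\lfloor c\log n/\log\log n\rfloor$.

For the lower bound, let $\Omega$ be the finite set of points with $x_j=\pm j^{-s}$ for
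$j\le16m$ and $x_j=0$ otherwise. Suppose that $d_n^{\rm fix}<c_0a_m$, with $c_0$ a small
constant, and let $U$ be a space that witnesses this. The integral $\int(F_S-u)^2d\mu$ is
convex in $u\in U$ and linear in the law $\mu$ on $\Omega$. The minimax theorem therefore
provides $u_S\in U$ with $\max_\Omega|F_S-u_S|\le c_0$. Under the uniform law on $\Omega$,
\[
\ip{u_S}{F_S}\ge\norm{F_S}_2^2-c_0\norm{F_S}_1\ge\tfrac12\norm{F_S}_2^2,
\qquad\norm{u_S}_2\le2 .
\]
Thus $\norm{\Pi_UF_S}_2\ge\frac14\norm{F_S}_2^2$, and \eqref{eq:trace}, for this law, gives
$n\ge c\,2^mm^{-1/2}$. This is false for a suitable even $m\le C\log n$.
\end{proof}

The adapted features can be taken to be neurons, chosen by a greedy rule that does not use
labels. We use the following result of DeVore, Petrova and Wojtaszczyk
\cite[Corollary~3.3]{dpw}. Let $\mathcal D$ be a precompact subset of the unit ball of a
Hilbert space, with Kolmogorov widths $d_m(\mathcal D)$. Select elements of $\mathcal D$
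successively, each at distance at least half the largest possible one from the span of its
predecessors. Then, for $1\le m<n$, the span of the first $n$ elements approximates
$\mathcal D$ to within $2\sqrt2\,d_m(\mathcal D)^{1-m/n}$.

\begin{corollary}[Size of a candidate dictionary]\label{cor:pool}
For every law $\mu$ and $0<\eps\le1/2$, this rule selects at most
$\exp(C\eps^{-1/\beta}\log^2(1/\eps))$ atoms, depending only on the first $\eps^{-C}$
coordinates, whose span approximates $\B$ to within $\eps$ in $L^2(\mu)$. For $s\ge1$,
$\mu=\mu_s$ and small $\eps$, any such pool has at least $\exp(c\eps^{-1/\beta})$ elements.
\end{corollary}

\begin{proof}
Choose $N\le\eps^{-C}$ with $\norm{x-P_Nx}\le\eps$ on $\X$, and let $\mathcal D$ consist of
the atoms with $w=P_Nw$. Every atom is uniformly within $\eps$ of an element of
$[0,1]\cdot\mathcal D$. The set $\mathcal D$ is precompact by the Arzel\`a--Ascoli theorem.
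Theorem~\ref{thm:width} gives $d_m(\mathcal D)\le\eps$ for some
$m\le\exp(C\eps^{-1/\beta}\log^2(1/\eps))$. With $n=m\lceil2+\log(1/\eps)\rceil$, the quoted
bound is at most $C\eps$. Rescaling $\eps$ proves the first claim. The second follows from
\eqref{eq:width-ad}.
\end{proof}

\section{End-to-end learning guarantees}\label{sec:learning}

Theorem~\ref{thm:adapted} assumes that the input law is known. The majorants $q_\theta$
remove this assumption, because they belong to a space whose moments can be queried.

\begin{theorem}[Sharp statistical-query complexity]\label{thm:sq}
Let $s\ge1$ and let $\eps>0$ be sufficiently small. Then
\begin{equation}
\boxed{\ c\,\eps^{-4/(4s+3)}\le\log\mathrm{SQ}(\eps)\le
C\,\eps^{-4/(4s+3)}\log^2(1/\eps).\ }
\label{eq:sq}
\end{equation}
The upper bound is attained by a deterministic algorithm which, for every law of $(X,Y)$ on
$\X\times[-1,1]$, returns $\widehat f\in\B$ with
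\[
\norm{\widehat f-f_\star}_{L^2(\mu)}\le\dist_{L^2(\mu)}(f_\star,\B)+\eps .
\]
The lower bound holds even if the input law is known to be $\mu_s$. For $1/2<s<1$ the lower
bound is unchanged, and the upper bound holds with $1/\beta$ in place of $4/(4s+3)$.
\end{theorem}

\begin{proof}
For the upper bound it suffices to obtain error $C\eps_k$ with the number of queries and the
inverse tolerance both at most $\exp(Ck\log^2k)$, and then to take
$k=\lceil C\eps^{-1/\beta}\rceil$.

\paragraph{Finding the features.}
Let $\mu_0$ be the unknown law of $\pi X$, and put $n'=2n_k^2$ and $\tau=\eps_k^2/n'$. The
algorithm keeps a guess $\widehat\mu$, initially uniform on $\Xg$. Let $U$ be the space given
by Theorem~\ref{thm:adapted} for $\widehat\mu$. Let $U'$ be spanned by $U$ and the pairwise
products of its elements, so that $\dim U'\le n'$. Choose an Auerbach basis $(\phi_l)$ of
$U'$ for the supremum norm. Thus $\norm{\phi_l}_\infty=1$, and every coefficient of a
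function $\phi\in U'$ is at most $\norm\phi_\infty$ in absolute value. Query each
$\E\phi_l(\pi X)$ with tolerance $\tau$.

Suppose that some answer differs from $\int\phi_l\,d\widehat\mu$ by more than $2\tau$. For a
known sign, $\phi=\pm\phi_l$ then satisfies
$\int\phi\,d\mu_0\ge\int\phi\,d\widehat\mu+\tau$. Replace $\widehat\mu$ by the law
proportional to $e^{\tau\phi}\widehat\mu$ and start again. By Hoeffding's lemma,
$\KL{\mu_0}{\widehat\mu}$ changes by
\[
-\tau\int\phi\,d\mu_0+\log\int e^{\tau\phi}\,d\widehat\mu\le-\tau^2/2 .
\]
Hence there are at most $2\tau^{-2}\log|\Xg|$ updates. When no update is made, the integrals
of any $\phi\in U'$ under $\mu_0$ and $\widehat\mu$ differ by at most
$3\eps_k^2\norm\phi_\infty$. In particular \eqref{eq:sandwich} holds for $\mu_0$, with a
larger constant.

\paragraph{Regression.}
For $f\in\B$, fix coefficients as in Lemma~\ref{lem:finite} and put
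$u_f=\sum_\theta a_\theta p_\theta\in U$. Then $\norm{u_f}_\infty\le C$ and
$\norm{f-u_f\circ\pi}_{L^2(\mu)}\le C\eps_k$. Query each $\E[Y\phi_l(\pi X)]$ with tolerance
$\tau$. The answers now determine
\[
\E\bigl[u_f(\pi X)^2-2Yu_f(\pi X)\bigr]
=\norm{u_f\circ\pi-f_\star}_{L^2(\mu)}^2-\norm{f_\star}_{L^2(\mu)}^2
\]
to within $C\eps_k^2$, simultaneously for all $f\in\B$. Return an $\widehat f$ whose estimate
is within $\eps_k^2$ of the infimum. The triangle inequality gives
$\norm{\widehat f-f_\star}\le\dist(f_\star,\B)+C\eps_k$.

\paragraph{Lower bound.}
Choose an even $m\ge c\eps^{-4/(4s+3)}$ for which the functions of Lemma~\ref{lem:family}
have norm at least $2\eps$. For each $S$, let $X\sim\mu_s$ and let $Y\in\{\pm1\}$ have
conditional mean $f_S(X)$. On such labels a query has the form $\phi_0(x)+y\phi_1(x)$ with
$|\phi_1|\le1$, and its expectation is $\int\phi_0\,d\mu_s+\ip{\phi_1}{f_S}$. Let the oracle
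answer $\int\phi_0\,d\mu_s$ whenever this is within the tolerance $1/M$. Since
$\norm{f_S}_2\le1$, Bessel's inequality shows that this answer is inadmissible for at most
$M^2$ sets $S$.

Fix the random bits of the algorithm. For all but $M^3$ sets $S$, it receives the same
answers and returns the same function. That function is within $\eps$ of at most one $f_S$.
Averaging over $S$ and the random bits, the success probability is at most $(M^3+1)2^{-m}$.
Hence $\log M\ge cm$.
\end{proof}

\begin{corollary}[Canonical quasi-Polish envelope]\label{cor:canonical}
For $|x_j|\le1/j$, we have $\mathrm{SQ}(\eps)=\exp(\eps^{-4/7+o(1)})$. Equivalently, the
smallest worst-case squared error attainable with $M$ queries of tolerance $1/M$ is
\[
(\log M)^{-7/2+o(1)}.
\]
\end{corollary}

\begin{remark}[The inexact neuron oracle]\label{rem:oracle}
The same family shows that the first greedy step is already expensive. Since $f_S\in\B$, we
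have $\sup_\theta|\ip{f_S}{\psi_\theta}|\ge\norm{f_S}_2^2$. An oracle with additive error
$\xi\le\frac12\norm{f_S}_2^2$ must return an atom whose absolute correlation with $f_S$ is at
least $\frac12\norm{f_S}_2^2$. By Bessel's inequality, one atom does this for at most
$4/\norm{f_S}_2^2\le m^C$ sets $S$. The argument above then gives
$M\ge\exp(c\,\xi^{-2/(4s+3)})$ for small $\xi$. Thus the inverse-polynomial accuracy
schedule considered in \cite{bfm} cannot be met with polynomially many statistical queries
of inverse-polynomial tolerance.
\end{remark}

\begin{proposition}[Resolution-independent running time]\label{prop:time}
Let $s>1/2$, $0<\eps\le1/2$, $|Y|\le1$ and $f_\star\in\B$. From independent examples, clipped
least squares produces $\widehat f$ with
$\E\norm{\widehat f-f_\star}_{L^2(\mu)}^2\le\eps^2$. The number of examples and of
arithmetic operations is at most
\begin{enumerate}[label=(\alph*)]
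\item $\exp(C\eps^{-2/(2s+1)}\log(1/\eps))$, with no information about $\mu$;
\item $\exp(C\eps^{-1/\beta}\log^2(1/\eps))$, if the pool of Corollary~\ref{cor:pool} for
$\mu$ and accuracy $\eps/4$ is given.
\end{enumerate}
\end{proposition}

\begin{proof}
By \cite[Theorem~11.3]{gkkw}, least squares over a linear space $U$ from $r$ examples,
clipped to $[-1,1]$, has expected squared error at most
\[
C\,\frac{(1+\log r)\dim U}r+8\dist_{L^2(\mu)}(f_\star,U)^2 .
\]
For (a), use the space \eqref{eq:Uk} with $k=\lceil C\eps^{-2/(2s+1)}\rceil$. For (b), use the
span of the pool. The features read only $\eps^{-C}$ coordinates, and the cost of least
squares is polynomial in $r$ and in the number of features.
\end{proof}

\section*{Discussion and Conclusion}

\paragraph{What is and is not sharp.}
For $s\ge1$, the exponents of the adapted width, of the size of a spanning pool and of the
query complexity are exact. The exponent for fixed features is exact for every $s>1/2$. For
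$1/2<s<1$, adapted features still beat all fixed ones, but we only place the exponent between
$(6s+1)/4$ and $s+3/4$. These quantities concern the class as a whole. A single target in
$\B$ is approximated by $O(\eps^{-2})$ neurons chosen for it \cite{bfm}. Combinations from a
common pool may have large coefficients.

\paragraph{Queries and running time.}
Theorem~\ref{thm:sq} does not bound the computation performed between queries. Its lower
bound is unconditional, but it applies to statistical-query algorithms and uses noisy binary
labels. We have not shown that the features of Theorem~\ref{thm:adapted} can be found in time
polynomial in their number. For $s=1$, such a construction would lower the exponent in
Proposition~\ref{prop:time}(a) from $2/3$ to $4/7$.

\paragraph{ReLU networks and Hilbert-valued targets.}
The upper bounds are proved for ReLU atoms, and the hard targets are piecewise linear ridge
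functions. The same exponents therefore hold for the ReLU variation ball. For a
Hilbert-valued target $\int\psi_\theta\,v(\theta)\,d\lambda(\theta)$ with
$\norm{v(\theta)}\le1$, projecting each scalar atom onto the feature space gives the same
approximation error, whatever the output dimension.

\paragraph{Conclusion.}
For the envelope $|x_j|\le1/j$, polynomially many examples suffice to learn the weighted
variation class, while the number of features or statistical queries required is
$\exp(\eps^{-4/7+o(1)})$. This cost does not depend on the input resolution, and no input law
has a larger exponent than independent signs. Features chosen without knowledge of the law
cannot attain it.

\begin{thebibliography}{99}

\bibitem{aps}
J.~Alman, S.~Patel, and R.~A.~Servedio,
\newblock Learning functions of halfspaces,
\newblock arXiv:2603.08700, 2026.

\bibitem{agkn}
V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair,
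\newblock On maximal correlation, hypercontractivity, and the data processing inequality
studied by Erkip and Cover,
\newblock arXiv:1304.6133, 2013.

\bibitem{austin}
T.~Austin,
\newblock Measure concentration and the weak Pinsker property,
\newblock \emph{Publications Math\'ematiques de l'IH\'ES}, 128:1--119, 2018.

\bibitem{bach}
F.~Bach,
\newblock Breaking the curse of dimensionality with convex neural networks,
\newblock \emph{Journal of Machine Learning Research}, 18(19):1--53, 2017.

\bibitem{barron}
A.~R.~Barron,
\newblock Universal approximation bounds for superpositions of a sigmoidal function,
\newblock \emph{IEEE Transactions on Information Theory}, 39(3):930--945, 1993.

\bibitem{barzilai}
D.~Barzilai,
\newblock A distribution-free separation between learned and fixed features,
\newblock arXiv:2610.25335, 2026.

\bibitem{bfm}
P.~M.~Bern\'a, A.~Falc\'o, and D.~Mond\'ejar,
\newblock Resolution-consistent greedy neural approximation on infinite-dimensional spaces,
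\newblock arXiv:2608.20812, 2026.

\bibitem{bfjkmr}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich,
\newblock Weakly learning DNF and characterizing statistical query learning using Fourier
analysis,
\newblock in \emph{ACM Symposium on Theory of Computing}, 1994.

\bibitem{dpw}
R.~DeVore, G.~Petrova, and P.~Wojtaszczyk,
\newblock Greedy algorithms for reduced bases in Banach spaces,
\newblock \emph{Constructive Approximation}, 37(3):455--466, 2013.

\bibitem{dkkz}
I.~Diakonikolas, D.~M.~Kane, V.~Kontonis, and N.~Zarifis,
\newblock Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks,
\newblock arXiv:2006.12476, 2020.

\bibitem{dkr}
I.~Diakonikolas, D.~M.~Kane, and L.~Ren,
\newblock Faster algorithms for agnostically learning disjunctions and their implications,
\newblock in \emph{Conference on Learning Theory}, 2025.

\bibitem{eldan}
R.~Eldan,
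\newblock Taming correlations through entropy-efficient measure decompositions with
applications to mean-field approximation,
\newblock arXiv:1811.11530, 2018.

\bibitem{fathi}
M.~Fathi,
\newblock Higher-order Stein kernels for Gaussian approximation,
\newblock \emph{Studia Mathematica}, 256:241--258, 2021.

\bibitem{feldman}
V.~Feldman,
\newblock A general characterization of the statistical query complexity,
\newblock in \emph{Conference on Learning Theory}, 2017.

\bibitem{forster}
J.~Forster,
\newblock A linear lower bound on the unbounded error probabilistic communication complexity,
\newblock \emph{Journal of Computer and System Sciences}, 65(4):612--625, 2002.

\bibitem{galimberti}
L.~Galimberti,
\newblock $L^p$ approximation results for infinite dimensional Neural Networks,
\newblock arXiv:2608.08230, 2026.

\bibitem{gkkt}
S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler,
\newblock Reliably learning the ReLU in polynomial time,
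\newblock in \emph{Conference on Learning Theory}, 2017.

\bibitem{gozlanleonard}
N.~Gozlan and C.~L\'eonard,
\newblock Transport inequalities. A survey,
\newblock \emph{Markov Processes and Related Fields}, 16:635--736, 2010.

\bibitem{gkkw}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk,
\newblock \emph{A Distribution-Free Theory of Nonparametric Regression},
\newblock Springer, New York, 2002.

\bibitem{jlv}
H.~Jiang, Y.~T.~Lee, and S.~S.~Vempala,
\newblock A generalized central limit conjecture for convex bodies,
\newblock in \emph{Geometric Aspects of Functional Analysis}, Springer, 2020.

\bibitem{kearns}
M.~Kearns,
\newblock Efficient noise-tolerant learning from statistical queries,
\newblock \emph{Journal of the ACM}, 45(6):983--1006, 1998.

\bibitem{lielgamal}
C.~T.~Li and A.~El~Gamal,
\newblock Strong functional representation lemma and applications to coding theorems,
\newblock \emph{IEEE Transactions on Information Theory}, 64(11):6967--6978, 2018.

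\bibitem{petrov}
V.~V.~Petrov,
\newblock \emph{Limit Theorems of Probability Theory},
\newblock Oxford University Press, 1995.

\bibitem{ry}
A.~Rao and A.~Yehudayoff,
\newblock Anti-concentration in most directions,
\newblock arXiv:1811.06510, 2018.

\bibitem{sss}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan,
\newblock Learning kernel-based halfspaces with the 0-1 loss,
\newblock \emph{SIAM Journal on Computing}, 40(6):1623--1646, 2011.

\bibitem{siegelxu}
J.~W.~Siegel and J.~Xu,
\newblock Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow
neural networks,
\newblock \emph{Foundations of Computational Mathematics}, 24:481--537, 2024.

\bibitem{spalek}
R.~\v{S}palek,
\newblock A dual polynomial for OR,
\newblock arXiv:0803.4516, 2008.

\bibitem{wang}
F.-Y.~Wang,
\newblock Logarithmic Sobolev inequalities on noncompact Riemannian manifolds,
\newblock \emph{Probability Theory and Related Fields}, 109:417--424, 1997.

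\end{thebibliography}
\end{document}
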